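# Windowed Policy Optimization Attains Square-Root Regret in Decentralized Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-play in episodic general-sum Markov games with bandit feedback. Each player uses a Markov policy in every episode and observes only the states and its own actions and losses. Erez et al. (2023) proved $\tilde O(T^{8/9})$ regret over $T$ episodes under a reachability assumption. We show that the optimal rate is $\sqrt T$, up to logarithms, with polynomial dependence on the numbers of players, states and actions and on the horizon. Our external regret bound holds in every game, without communication or shared randomness. Our swap regret bound needs either a weakened reachability assumption or a public coin that sets the timetable. The method evaluates policies optimistically on windows of many lengths, with the rare long windows correcting the bias of the frequent short ones. The results are statistical: the algorithms take exponential time.

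## 1 Introduction

Many applications of reinforcement learning involve several agents that learn at the same time. In a repeated matrix game, each agent can run an adversarial bandit algorithm and obtain $\tilde O(\sqrt T)$ regret whatever the others do. In a Markov game, the other agents also change the transitions. Against arbitrary opponents, square-root regret then requires a factor exponential in the horizon (Tian et al., 2021).

Erez et al. (2023) showed that this obstruction disappears when all players follow a common learning rule. Their bound is $\tilde O(T^{8/9})$, and it requires every policy to reach every state with probability bounded below. This leaves the following question.

> *Can players who never communicate all obtain $\tilde O(\sqrt T)$ regret in an unknown Markov game, with only polynomial dependence on its parameters?*

Three difficulties interact. (i) Each player faces a non-stationary Markov decision process (MDP) and cannot observe the cause of its changes. (ii) Every episode counts toward every player's regret, so exploration by one player is charged to all. (iii) A state that is visited once in $\sqrt T$ episodes still matters, but few samples of it arrive before the opponents change.

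Our method resembles the design of Zhong et al. (2021) for non-stationary MDPs. They evaluate policies optimistically from a recent window in which the MDP is nearly constant. They handle the remaining changes by mirror descent with restarts. Tuning the window length gives a $T^{2/3}$ rate.

In self-play the players create the drift themselves, so they can make the MDP exactly constant on a window by holding their policies. A single window length $w$ still forces a trade-off. Unseen transitions cost about $T/w$, and holding sampled policies costs about $\sqrt{wT}$. The balance is again $T^{2/3}$.

We avoid this trade-off by using all dyadic lengths. A window of length proportional to $2^j$ occurs with frequency $4^{-j}$. It estimates only the part of each policy's loss that shorter windows miss, which has size $O(2^{-j})$. Every scale then contributes equally to the variance, and the bias is that of the longest window.

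| Result | Regret type | Reachability | Shared randomness | Polynomial time | Rate |
|---|---|---|---|---|---|
| Erez et al. (2023) | swap | needed | none | yes | $T^{8/9}$ |
| Explore-then-commit (§1.2) | external | not needed | needed | yes | $T^{2/3}$ |
| Theorem 4.1 | swap | weaker form | none | no | $T^{1/2}$ |
| Theorem 4.2 | swap | not needed | timetable only | no | $T^{1/2}$ |
| Theorem 5.1 | external | not needed | none | no | $T^{1/2}$ |

### 1.1 Our Contributions

Consider $m$ players, $S$ states in total, $A$ actions per player and horizon $H$.

- We construct an optimistic evaluation procedure that estimates the loss of all policies at once. It leaves the law of the policy profile in every episode unchanged.
- We propose random-window policy optimization (RWPO). In the model of Erez et al., with reachability parameter $\beta$, its swap regret is $\tilde O(HS^{3/2}A\sqrt{mT/\beta})$. With a public coin, its swap regret is $\tilde O(HS^2A\sqrt{mT})$ in every game.
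- We give a restarted variant with external regret $\tilde O(Hm^{3/4}S^2\sqrt{AT})$ in every game, with no coin.

The exponent $1/2$ is optimal in all three results.

### 1.2 Related Work

The closest work is Erez et al. (2023), whose regret notion and feedback model we use. V-learning (Jin et al., 2021; Song et al., 2021) outputs an equilibrium but does not bound the regret of the policies played. Wang et al. (2023) and Cui et al. (2023) find Markov $\epsilon$-coarse correlated equilibria in $\tilde O(\epsilon^{-2})$ episodes. Committing to their output gives $\tilde O(T^{2/3})$ regret, using shared randomness and some communication. We know of no smaller published exponent for our problem with polynomial dependence on $m$, even with unlimited computation. History-dependent deviations pose a different problem, which is subject to strong lower bounds (Foster et al., 2023; see also Yorulmaz et al., 2026).

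Liu et al. (2022) run exponential weights over whole policies when the opponent's policy is revealed. The DOPMD algorithm of Wang et al. (2023) lets players sample policies and take turns evaluating while the others hold. We borrow this arrangement. DOPMD explores freely and has a sample complexity guarantee, whereas we must pay for exploration.

We also use several established tools:

- Multilevel Monte Carlo with random truncation (Giles, 2008; Rhee and Glynn, 2015).
- Simulation from queues of recorded transitions (Mandel et al., 2016).
- The fixed-point reduction for swap-type regret (Blum and Mansour, 2007; Gordon et al., 2008).
- Downward-biased loss estimates for high-probability bounds (Neu, 2015).
- Optimistic exponential weights in games (Syrgkanis et al., 2015), with a step size that falls when regret is negative (Soleymani et al., 2025).
- The extraction of fair bits from independent samples (von Neumann, 1951).

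### 1.3 Notation

We write $[n]=\{1,\dots,n\}$ and $\langle p,f\rangle=\sum_\pi p(\pi)f(\pi)$. Operations on vectors act entrywise. For a map $\phi$, the distribution $\phi p$ is the law of $\phi(\pi)$ when $\pi\sim p$. The symbol $\lesssim$ hides absolute constants, and $\tilde O$ also hides logarithms.

## 2 Preliminaries

### 2.1 Markov Games

The state space $\mathcal S$ has $S$ elements, split into layers $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_H$. Each player has action set $[A]$, with $A\ge2$. Given a state and a joint action, the environment draws a loss vector in $[0,1]^m$ and a state of the next layer from a fixed unknown law. The episode ends after layer $H$.

Let $\Pi=[A]^{\mathcal S}$ be the set of deterministic Markov policies. For a profile $\boldsymbol\pi\in\Pi^m$, let $V_i(\boldsymbol\pi)\in[0,H]$ be the expected total loss of player $i$. Let $d^{\boldsymbol\pi}(s)$ be the probability of visiting $s$.

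In episode $t$, player $i$ chooses $\pi^i_t\in\Pi$. It observes the visited states and its own actions and losses. It knows $m,S,A,H$, the number of episodes $T\ge4$, and its own index $i$. For a finite set $\Phi$ of maps $\Pi\to\Pi$, its regret is

$$
\mathrm{Reg}_i(\Phi)=\max_{\phi\in\Phi}\sum_{t=1}^T\Big(V_i(\boldsymbol\pi_t)-V_i\big(\phi(\pi_t^i),\boldsymbol\pi_t^{-i}\big)\Big).
$$

*External regret* corresponds to the $A^S$ constant maps. It also covers randomized Markov comparators, since these are mixtures of deterministic ones. *Swap regret* corresponds to the $A^{SA}$ maps $\phi(\pi)(s)=f(s,\pi(s))$ with $f:\mathcal S\times[A]\to[A]$.

### 2.2 Model Assumptions

Only Theorem 4.1 uses the following condition.

**Assumption 2.1.** For a known $\beta\in(0,1]$, we have $d^{\boldsymbol\pi}(s)\in\{0\}\cup[\beta,1]$ for all $\boldsymbol\pi\in\Pi^m$ and $s\in\mathcal S$.

Erez et al. require $d^{\boldsymbol\pi}(s)\ge\beta$ throughout, which is stronger. Every game with deterministic transitions satisfies Assumption 2.1 with $\beta=1$.

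## 3 Minimax Lower Bound

**Theorem 3.1.** Let $T\ge A$. For every algorithm, there is a game with $S=H=1$ in which the expected external regret of player 1 is $\Omega(\sqrt{AT})$.

*Proof.* Let the loss of player 1 be Bernoulli, with a mean that depends only on its own action. Its expected regret is then the pseudo-regret of an $A$-armed bandit. For $T\ge A$, every algorithm has pseudo-regret at least $c\sqrt{AT}$ on some Bernoulli instance, where $c>0$ is absolute (Auer et al., 2002, Section 5). ∎

These games satisfy Assumption 2.1 with $\beta=1$, and a public coin does not help in them.

## 4 Algorithm and Theory

Fix a failure probability $\zeta\in(0,1)$ and a positive integer $n_0$. Define

$$
D=\lceil4\log T\rceil,\qquad \iota=\lceil\log(10SD^2T)\rceil,\qquad F=2S\iota,
$$

$$
n_j=2^jn_0,\qquad L=712\,SAD\,n_0,\qquad \Lambda=\log(4m|\Phi|/\zeta).
$$

### 4.1 RWPO

Each player $i$ maintains a distribution $p^i$ on $\Pi$. We omit $i$ when it is clear.

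A **round of level $j$** consists of $m$ windows. In window $i$, every other player privately draws one policy from its distribution and holds it. Player $i$ therefore faces a fixed MDP, in which it runs the evaluation step.

**Policy Evaluation Step.** The *outcome* of a visit to $(s,a)$ is the pair (own loss, next state). A **stage** at scale $n$, on a set $U\subseteq\Pi$ with $p(U)>0$, has three parts.

1. *Survey.* Play $8SAn$ episodes with independent policies from $p(\cdot\mid U)$. Record the outcomes at each pair in order. Let $c(s,a)$ be the number of visits, and set $K=\{(s,a):c(s,a)>F\}$.
2. *Test.* For each $\pi\in U$, put $n$ tokens at $s_1$ and process the layers in order. If $s$ holds $X(s)$ tokens, move $\min\{X(s),c(s,\pi(s))\}$ of them according to the first outcomes recorded at $(s,\pi(s))$, one outcome per token. The other tokens are lost. The policy *passes* if at most $F$ tokens are lost in total.
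3. *Measurement.* Play $704SAn$ more episodes with independent policies from $p(\cdot\mid U)$. Record their outcomes separately.

A **scan** at scale $n$ with threshold $u\in[0,1)$ starts from $U_1=\Pi$ and has stages $k=1,\dots,D$.

- While $u<p(U_k)$, stage $k$ is *live*. Run it on $U_k$, let $C_k$ be the policies that pass, and set $U_{k+1}=U_k\setminus C_k$.
- Once this condition fails, let $\kappa$ be the last live stage. Replace each remaining stage by $712SAn$ episodes with policies drawn from $p(\cdot\mid C_\kappa)$. This is well defined because $p(U_{\kappa+1})\le u<p(U_\kappa)$.

The scan *certifies* $\pi$ if $\pi\in C_k$ for a live stage $k$. It then assigns to $\pi$ the weight $p(U_k)$, together with the set $K$ and the measurement data of that stage.

> **Algorithm 1: Window evaluation at level $j$**
>
> 1. Draw one private $u$ uniformly from $[0,1)$. With this threshold, run scans $l=0,\dots,j$ at scales $n_l$.
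> 2. Set $y(\pi)=0$ unless all these scans certify $\pi$. Otherwise, let $w_l(\pi)$ and $K_l(\pi)$ be the assigned weights and sets, and continue.
> 3. Simulate $n_j$ walkers in turn on the measurement data that scan $j$ assigns to $\pi$. A walker follows $\pi$ and takes the next unused outcome at each pair. It stops when it meets a pair outside $K_j(\pi)$.
> 4. A walker *scores* its total loss if it completes the episode and its path is contained in none of $K_0(\pi),\dots,K_{j-1}(\pi)$. Otherwise its score is zero.
> 5. Let $g(\pi)$ be the smaller of $H2^{-j}$ and the average score. Set $g(\pi)=0$ if the data ran out.
> 6. Output $y(\pi)=g(\pi)/\min_{l\le j}w_l(\pi)$.

The data are reused from the beginning for each $\pi$. The window has exactly $(2^{j+1}-1)L$ episodes, so the players stay synchronized.

**Policy Improvement Step.** Given a largest level $J$, define

$$
\rho_j=\frac{4^{-j}}{\sum_{l=0}^J4^{-l}},\qquad R=\frac{T}{mL},\qquad v=2H^2D^3,\qquad \eta=\sqrt{\frac{\Lambda}{vR}}.
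$$

> **Algorithm 2: RWPO**
>
> Set $\Omega_1(\phi)=1$ for all $\phi\in\Phi$. For $r=1,2,\dots$:
>
> 1. Let $q_r\propto\Omega_r$. Choose a distribution $p_r$ on $\Pi$ with $p_r=\sum_\phi q_r(\phi)\,\phi p_r$.
> 2. Read an independent level $j\sim\rho$ from the public coin. Play a round of level $j$, obtain $y$, and set $\hat V_r=y/\rho_j$.
> 3. Set $\Omega_{r+1}(\phi)=\Omega_r(\phi)\big/\big(1+\eta\langle\phi p_r,\hat V_r\rangle\big)$.

The distribution $p_r$ exists because every finite Markov chain has a stationary distribution. When $J=0$, no coin is needed.

### 4.2 Regret Analysis

**Theorem 4.1.** Suppose Assumption 2.1 holds. Let all players run RWPO with $J=0$ and $n_0=\lceil6F/\beta\rceil$. With probability at least $1-\zeta$, every player satisfies

$$
\mathrm{Reg}_i(\Phi)\lesssim HD^{3/2}\sqrt{mL\Lambda T}.\tag{1}
$$

In particular, the swap regret is $\tilde O(HS^{3/2}A\sqrt{mT/\beta})$.

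*Proof.* See Section 6 for a sketch and Appendix B for details. ∎

### 4.3 Regret Analysis without Assumption 2.1

**Theorem 4.2.** In any game, let all players run RWPO with $n_0=21SF$ and $J=\max\{0,\lfloor\frac12\log_2(R/\Lambda)\rfloor\}$. Then (1) holds for every player with probability at least $1-\zeta$. In particular, the swap regret is $\tilde O(HS^2A\sqrt{mT})$.

*Proof.* See Appendix B. ∎

### 4.4 Computational Complexity

The running time is polynomial in $T$, $|\Pi|$ and $|\Phi|$, and hence exponential in the size of a player's MDP. The algorithm of Erez et al. runs in polynomial time. We improve the regret, but not at the same computational cost.

## 5 Coin-Free Algorithm

For external regret, we can remove both the coin and Assumption 2.1. We freeze the distributions for long epochs, so that most levels can be scheduled deterministically. The few remaining random bits come from the state paths, which all players see. If these paths are too predictable to supply the bits, then rare states carry little probability and the long windows are unnecessary.

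Let $\Phi$ be the constant maps and $n_0=21SF$. Let $b=4^{J_0}$ be the largest power of $4$ that is at most $\max\{1,\sqrt{T/(m^{3/2}L\Lambda)}\}$. In a *plain* episode, every player draws a fresh policy from its distribution.

> **Algorithm 3: Restarted RWPO**
>
> Start the first phase with $\lambda=\lambda_0=(48m)^{-1/2}$, and set $\ell_0=0$. In epoch $\tau=1,2,\dots$:
>
> 1. Let $\bar p_\tau\propto\exp(-\lambda\sum_{\tau'}\ell_{\tau'})$, where the sum is over earlier epochs of the current phase. Use $p_\tau\propto\bar p_\tau\exp(-\lambda\ell_{\tau-1})$ throughout the epoch.
> 2. Play $2b(D+\iota)$ pairs of plain episodes. Each pair with different state paths yields one bit, namely whether the first path is lexicographically smaller.
> 3. For each $j=0,\dots,J_0$, play $b4^{-j}$ rounds of level $j$.
> 4. If at least $2J_0$ bits were obtained, use the first $2J_0$ to select at most one further round, and play it. Level $j\in\{J_0+1,\dots,2J_0\}$ is selected with probability $b4^{-j}$.
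> 5. Add plain episodes until the epoch has exactly $7mbL$ episodes.
> 6. For a round with level $j$ and output $y$, put $x=4^jy/(bH)$. Set $\hat x=\sum_{\text{rounds}}\log(1+x)$ and $\ell_\tau=\min\{\hat x/2,1\}$.
> 7. Let $G=\max_\pi\sum_{\tau'}(\langle p_{\tau'},\ell_{\tau'}\rangle-\ell_{\tau'}(\pi))$, summed over the current phase. If $\lambda G\le-2\Lambda$, halve $\lambda$ and start a new phase.

Steps 2, 3 and 4 use at most $bL$, $4mbL$ and $2mbL$ episodes, so Step 5 is possible. The probabilities in Step 4 are multiples of $4^{-J_0}$ and sum to at most $1/3$. Restarts are private and do not affect the timetable.

**Theorem 5.1.** In any game, let all players run Algorithm 3. With probability at least $1-\zeta$, the external regret of every player is

$$
\lesssim HD^3\sqrt{m^{3/2}L\Lambda T}=\tilde O\big(Hm^{3/4}S^2\sqrt{AT}\big).
$$

*Proof.* See Appendix C. ∎

## 6 Proof Sketch of Theorems 4.1 and 4.2

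The regret splits into a mirror descent term for the distributions $p_r$ and a martingale term caused by holding sampled policies. A level-$j$ round has squared length of order $4^j$ and probability of order $4^{-j}$. The martingale therefore has nearly the same variance as if all rounds were short. The next two lemmas control the other term.

### 6.1 Evaluation Error Term

Fix $p^1,\dots,p^m$ and a player $i$. Put $p=p^i$ and $V(\pi)=\mathbb E_{\sigma\sim p^{-i}}V_i(\pi,\sigma)$, where $p^{-i}$ is the product of the other distributions.

Let $\mathrm{rare}(x)$ be the probability that a plain episode, with profile $\boldsymbol\pi$, visits a state $s$ with $d^{\boldsymbol\pi}(s)\le x$. A union bound gives $\mathrm{rare}(x)\le Sx$.

**Lemma 6.1 (Window Evaluation).** Let $J<D$, and suppose that $J=0$ or $n_0\ge21SF$. For $j\le J$, let $y_j\ge0$ be the output of player $i$ in a round of level $j$. Then:

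(a) In every episode of the round, the profile has law $p^1\otimes\dots\otimes p^m$.

(b) $\sum_{j\le J}\mathbb E\,y_j(\pi)\le V(\pi)$ for every $\pi\in\Pi$.

(c) $\mathbb E\langle p,y_j^2\rangle\le H^2D^24^{-j}$.

(d) $\langle p,V\rangle-\sum_{j\le J}\mathbb E\langle p,y_j\rangle\le H\,\mathrm{rare}(5F/n_J)+3HD/T$.

*Proof.* See Appendix A. ∎

### 6.2 Online Mirror Descent Term

Let $V_r$ denote the function $V$ in round $r$.

**Lemma 6.2.** Suppose the right side of Lemma 6.1(d) is at most $\epsilon$ in every round. With probability at least $1-(1+|\Phi|)e^{-\Lambda}$, for all $n\le R$ and $\phi\in\Phi$,

$$
\sum_{r\le n}\langle p_r-\phi p_r,V_r\rangle\le4\sqrt{v\Lambda R}+R\epsilon.
$$

*Proof.* See Appendix B. ∎

## 7 Conclusion

Optimistic evaluation on windows of many lengths gives the optimal $\sqrt T$ rate for decentralized self-play in Markov games. Three questions remain open:

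- Can this rate be attained in polynomial time?
- Does it hold for swap regret with neither a coin nor Assumption 2.1?
- What is the optimal dependence on $m$, $S$, $A$ and $H$?

## Appendix A: Proof of Lemma 6.1

Condition on the policies $\sigma$ held by the other players. They do not depend on the level, and we average over them at the end. In the resulting MDP, write $d^\pi(s,a)=d^{(\pi,\sigma)}(s)\mathbf 1\{\pi(s)=a\}$ and $d^\nu=\mathbb E_{\pi\sim\nu}d^\pi$.

**The full run.** Consider independent scans $l=0,\dots,J$ with threshold zero, so that every stage with $p(U_k)>0$ is live. Draw $u$ independently of them. We generate the actual window by copying its live stages from this full run. This gives the correct law, because a live stage depends on the past only through $U_k$.

Let $G_j(\pi)$ be the value of $g(\pi)$ at level $j$ in the full run, and put $W_j(\pi)=\min_{l\le j}w_l(\pi)$. If some scan $l\le j$ does not certify $\pi$, put $G_j(\pi)=0$ and omit the corresponding terms below. Then $y_j=\mathbf 1\{u<W_j\}G_j/W_j$, so

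$$
\mathbb E\,y_j=\mathbb E\,G_j,\qquad \mathbb E\,y_j^2=\mathbb E\big[G_j^2/W_j\big].\tag{2}
$$

**Part (a).** Consider stage $k$ of a scan, and condition on that scan's earlier surveys in the full run. The stage is live with probability $p(U_k)$. For $\kappa<k$, the last live stage is $\kappa$ with probability $p(C_\kappa)$. Each of its episodes therefore uses a policy with law

$$
p(U_k)\,p(\cdot\mid U_k)+\sum_{\kappa<k}p(C_\kappa)\,p(\cdot\mid C_\kappa)=p.
$$

This holds for every $\sigma$ and in every player's window, which proves (a).

**Part (c).** In each scan, $\sum_\pi p(\pi)/w_l(\pi)=\sum_kp(C_k)/p(U_k)\le D$. Hence $\langle p,1/W_j\rangle\le(j+1)D\le D^2$. Now use (2) and $G_j\le H2^{-j}$.

**Stacks.** For each survey and each measurement, give every pair $(s,a)$ a separate infinite stack of independent outcomes. Let the episodes read these stacks from the top. The recorded data are then initial segments of the stacks.

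For a fixed $\pi$, let *ideal walkers* read the same stacks from the top, one walker after another, with no limit on depth. Their paths are independent trajectories of $\pi$. They are correlated with the recorded counts, but we use only marginal laws and union bounds.

**Part (b).** Let $\mathcal G$ be generated by all surveys of the full run. It determines the sets $U_k$ and $K_l(\pi)$, and it is independent of the measurement stacks.

Suppose scans $0,\dots,j$ certify $\pi$. Let $E_j$ be the set of complete paths contained in $K_j(\pi)$ and in no earlier $K_l(\pi)$. Let $Z_j$ be the average score of $n_j$ ideal walkers that stop outside $K_j(\pi)$. Put $Z_j=0$ if the certification fails.

The simulated walkers agree with the ideal ones unless the data run out, in which case $G_j(\pi)=0$. Thus $G_j(\pi)\le Z_j$. On certification,

$$
\mathbb E[Z_j\mid\mathcal G]=\mathbb E_\pi\big[\text{total loss}\cdot\mathbf 1\{\text{path}\in E_j\}\big].\tag{3}
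$$

The sets $E_j$ are disjoint, so (2) and (3) give (b).

**Part (d).** Call a binomial variable with mean $\mu$ *typical* if it lies in $[\mu/2-\iota,\,2\mu+\iota]$. By Lemma D.1, this fails with probability at most $2e^{-\iota}$.

Consider a stage at scale $n$, with $\nu=p(\cdot\mid U_k)$, and a policy $\pi\in U_k$. Abbreviate

$$
c_s=c(s,\pi(s)),\qquad d_s=d^\pi(s,\pi(s)),\qquad \mu_s=8SAn\,d^\nu(s,\pi(s)).
$$

Let $Y(s)$ count the visits to $s$ by $n$ unstopped ideal walkers on the survey stacks. Given the earlier surveys, $c_s$ and $Y(s)$ are binomial with means $\mu_s$ and $nd_s$.

Induction on the layers gives $X(s)\le Y(s)$ for the token counts. The sum of $Y-X$ over a layer is the number of tokens lost in earlier layers. If $\mathrm{lost}$ denotes the total number lost, it follows that

$$
\max_s\big(Y(s)-c_s\big)\le\mathrm{lost}\le\sum_s\big(Y(s)-c_s\big)^+.\tag{4}
$$

*Step 1: almost all policies are certified.* By Markov's inequality and a union bound, policies of $\nu$-mass at least $1/2$ satisfy $d^\pi\le2SA\,d^\nu$ at every pair. For such a policy, typical counts give $Y(s)\le\mu_s/2+\iota\le c_s+2\iota$. It then passes by (4).

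The counts are atypical with probability at most $4Se^{-\iota}\le1/4$. Hence $\mathbb E[p(U_{k+1})\mid U_k]\le\frac34p(U_k)$. The expected mass that a scan leaves uncertified is at most $(3/4)^D\le1/T$.

*Step 2: a certified policy leaves $K$ only at rare states.* If $\pi$ passes and the counts are typical, then (4) gives

$$
nd_s\le2Y(s)+2\iota\le2c_s+3F\le5\max\{c_s,F\}.\tag{5}
$$

So $(s,\pi(s))\notin K$ implies $d_s\le5F/n$. In particular, $\pi$ leaves $K$ with probability at most $5SF/n$.

*Step 3: the data do not run out.* In the setting of Step 2, let $(s,\pi(s))\in K$. Then $c_s>F\ge2\iota$, so typicality gives $\mu_s\ge c_s/4$. The measurement count at this pair has mean $88\mu_s\ge22c_s$. If typical, it is at least $11c_s-\iota\ge10c_s+\iota$.

By (5), the number of ideal measurement walkers that visit $s$ has mean at most $5c_s$. If typical, it is at most $10c_s+\iota$. The recorded data therefore suffice.

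*Step 4: the truncation is inactive.* For $j=0$ we have $Z_0\le H$. For $j\ge1$, a path in $E_j$ leaves $K_{j-1}(\pi)$. By Step 2, the number of ideal walkers with a path in $E_j$ has mean at most $n_j\cdot5SF/n_{j-1}=10SF$. If typical, it is at most $21SF\le n_0$. Hence $Z_j\le Hn_0/n_j=H2^{-j}$.

*Step 5: conclusion.* For a fixed $\pi$, Steps 2–4 involve at most $5SD$ binomial variables per scan. The measurement variables are binomial given $\mathcal G$. The event $\mathcal B$ that any of them is atypical has probability at most $10SD^2e^{-\iota}\le1/T$.

Outside $\mathcal B$, we have $G_j(\pi)=Z_j$ for all $j$. Thus $\sum_j\mathbb E(Z_j-G_j(\pi))\le HD/T$.

If all scans certify $\pi$, then every path outside $\bigcup_jE_j$ leaves $K_J(\pi)$. By (3) and Step 2,

$$
\begin{aligned}
V_i(\pi,\sigma)-\sum_j\mathbb EZ_j\le{}&H\,\mathbb P_\pi(\text{visit some }s\text{ with }d_s\le5F/n_J)\\
&+H\,\mathbb P(\mathcal B)+H\,\mathbb P(\text{some scan does not certify }\pi).
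\end{aligned}
$$

Average over $\pi\sim p$ and $\sigma$. By Step 1, the last probability averages to at most $D/T$. This proves (d). ∎

## Appendix B: Proofs for RWPO

We let the protocol continue beyond episode $T$. The symbol $\mathbb E_r$ denotes expectation given all players' histories before the level of round $r$ is drawn.

### B.1 Proof of Lemma 6.2

Lemma 6.1 and $\rho_j\ge\frac344^{-j}$ give

$$
\mathbb E_r\hat V_r\le V_r,\qquad \mathbb E_r\langle p_r,\hat V_r\rangle\ge\langle p_r,V_r\rangle-\epsilon,\qquad \mathbb E_r\langle p_r,\hat V_r^2\rangle\le v.
$$

Put $z_r(\phi)=\langle\phi p_r,\hat V_r\rangle\ge0$ and $\Sigma_r=\sum_\phi\Omega_r(\phi)$. The fixed-point equation and Jensen's inequality give

$$
\langle q_r,z_r\rangle=\langle p_r,\hat V_r\rangle,\qquad \langle q_r,z_r^2\rangle\le\langle p_r,\hat V_r^2\rangle.
$$

Since $1/(1+x)\le1-x+x^2$ for $x\ge0$, we obtain

$$
\mathbb E_r\frac{\Sigma_{r+1}}{\Sigma_r}\le\exp\big(-\eta\langle p_r,V_r\rangle+\eta\epsilon+\eta^2v\big).
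$$

For each $\phi$, we also have

$$
\mathbb E_r\frac{\Omega_r(\phi)}{\Omega_{r+1}(\phi)}=1+\eta\,\mathbb E_rz_r(\phi)\le\exp\big(\eta\langle\phi p_r,V_r\rangle\big).
$$

Apply Lemma D.2 to the logarithms of these $1+|\Phi|$ ratios. With the stated probability,

$$
0\le\log\frac{\Sigma_{n+1}}{\Omega_{n+1}(\phi)}\le\log|\Phi|+2\Lambda-\eta\sum_{r\le n}\langle p_r-\phi p_r,V_r\rangle+n(\eta\epsilon+\eta^2v).
$$

The claim follows from $\log|\Phi|\le\Lambda$ and the choice of $\eta$. ∎

### B.2 Proof of Theorems 4.1 and 4.2

If $R<\Lambda$, then (1) follows from $\mathrm{Reg}_i\le HT$. Assume $R\ge\Lambda$. Then $2^J\le\sqrt{R/\Lambda}$ and $J<D$.

In Theorem 4.1, we have $5F/n_0<\beta$, so $\mathrm{rare}(5F/n_0)=0$. In Theorem 4.2,

$$
\mathrm{rare}(5F/n_J)\le5SF/n_J\le2^{-J}\le2\sqrt{\Lambda/R}.
$$

In both cases Lemma 6.2 applies with $\epsilon=2H\sqrt{\Lambda/R}+3HD/T$.

Fix $i$ and $\phi$. Let $\Delta_r$ be the sum of $V_i(\boldsymbol\pi_t)-V_i(\phi(\pi^i_t),\boldsymbol\pi^{-i}_t)$ over the episodes of round $r$. By Lemma 6.1(a),

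$$
\mathbb E_r\Delta_r=m\bar L\,\langle p_r-\phi p_r,V_r\rangle,\qquad \bar L=\sum_j\rho_j(2^{j+1}-1)L\le4L.
$$

At level $j$, we have $|\Delta_r|\le2^{j+1}mHL$. Hence

$$
\mathbb E_r\Delta_r^2\le4D(mHL)^2,\qquad \Delta_r-\mathbb E_r\Delta_r\le4mHL\sqrt{R/\Lambda}.
$$

By Lemma D.2, except with probability $e^{-\Lambda}$,

$$
\sum_{r\le n}(\Delta_r-\mathbb E_r\Delta_r)\le(4+D)\,mHL\sqrt{\Lambda R}\qquad\text{for all }n\le R.
$$

At most $R$ rounds are completed, and an unfinished round costs at most $2mHL\sqrt{R/\Lambda}$. Adding these bounds and using $mL\sqrt{\Lambda R}=\sqrt{mL\Lambda T}$ gives (1). The total failure probability is at most $m(1+2|\Phi|)e^{-\Lambda}\le\zeta$.

For swap regret, $\Lambda=\tilde O(SA)$. Finally, $L=\tilde O(S^2A/\beta)$ in Theorem 4.1 and $L=\tilde O(S^3A)$ in Theorem 4.2. ∎

## Appendix C: Proof of Theorem 5.1

The claim is trivial if $T<m^{3/2}L\Lambda$, so assume otherwise. Then $b\le\sqrt T$ and $2J_0<D$. Let $n=\lfloor T/(7mbL)\rfloor$ be the number of complete epochs, and put $\theta=D^3/b$.

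For a fixed player, let $V_\tau$ be the function $V$ in epoch $\tau$, and define

$$
\bar\ell_\tau=\frac{V_\tau}{2H},\qquad N_\tau=\langle p_\tau,(\ell_\tau-\bar\ell_\tau)^2\rangle.
$$

The symbol $\mathbb E_\tau$ denotes expectation given all histories before epoch $\tau$.

### C.1 The Epoch Estimates

**Lemma C.1.** For all $\tau$ and $\pi$,

$$
\mathbb E_\tau e^{2\ell_\tau(\pi)}\le e^{2\bar\ell_\tau(\pi)},\qquad \mathbb E_\tau N_\tau\le\theta,\qquad \mathbb E_\tau\langle p_\tau,\bar\ell_\tau-\ell_\tau\rangle\le3\theta.
$$

*Proof.* Write $p=p_\tau$ and $f=V_\tau/H\in[0,1]^\Pi$. Let $I$ indicate that Step 2 yields at least $2J_0$ bits. The two paths in a pair are independent and identically distributed. So, given which pairs differ, the bits are independent and fair.

Treat the optional round as one term, with $x=0$ if it is absent. Given $I$, the terms $x$ are independent. Each available level $j$ occurs $b4^{-j}$ times in expectation. The available levels are $j\le2J_0$ if $I=1$ and $j\le J_0$ otherwise. Put $\mu=\sum\mathbb E_\tau[x\mid I]$. Lemma 6.1(b) and (c) give

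$$
\mu\le f,\qquad \sum\mathbb E_\tau\big[\langle p,x^2\rangle\mid I\big]\le(2J_0+1)D^2/b\le\theta.\tag{6}
$$

By independence, $\mathbb E_\tau[e^{\hat x}\mid I]\le e^{\mu}\le e^f$. This proves the first claim.

Let $\gamma$ be the probability that two plain episodes have different state paths. Some path $z$ then has probability at least $1-\gamma$. If a profile gives $z$ probability above $1/2$, every state of $z$ has $d^{\boldsymbol\pi}(s)>1/2$. Every other profile avoids $z$ with probability at least $1/2$. Therefore $\mathrm{rare}(1/2)\le2\gamma$.

Since $5F/n_0\le1/2$, Lemma 6.1(d) gives

$$
\langle p,f-\mu\rangle\le\frac{3D}{T}+\begin{cases}1/b,&I=1,\\2\gamma,&I=0.\end{cases}
$$

The left side is also at most $1$. If $\gamma\ge1/b$, Lemma D.1 gives $\mathbb P(I=0)\le e^{-\iota}\le1/T$. Whatever the value of $\gamma$, we get $\mathbb E_\tau\langle p,f-\mu\rangle\le(3D+2)/b\le\theta$.

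Let $\mu'=\mathbb E_\tau[\hat x\mid I]\in[0,f]$. Using $x-x^2/2\le\log(1+x)\le x$, independence and (6), we obtain

$$
\mathbb E_\tau\langle p,f-\mu'\rangle\le2\theta,\qquad \langle p,\mathrm{Var}_\tau(\hat x\mid I)\rangle\le\theta.
$$

As $0\le f-\mu'\le1$, it follows that $\mathbb E_\tau\langle p,(\hat x-f)^2\rangle\le3\theta$. Truncating $\hat x$ at $2$ moves it toward $f$, which proves the second claim. The truncation removes $(\hat x-2)^+\le(\hat x-f)^2$, so the third quantity is at most $(2\theta+3\theta)/2$. ∎

For $\xi=\langle p_\tau,\bar\ell_\tau-\ell_\tau\rangle\in[-1,1]$, we have $\xi^2\le N_\tau$. Hence $\mathbb E_\tau e^\xi\le e^{4\theta}$. Also $\mathbb E_\tau e^{N_\tau}\le e^{2\theta}$. Lemma D.2 now shows that, except with probability $m(|\Pi|+2)e^{-\Lambda}$, all players and all $\pi$ satisfy

$$
\sum_{\tau\le n}(\ell_\tau-\bar\ell_\tau)(\pi)\le\Lambda,\qquad \sum_{\tau\le n}\langle p_\tau,\bar\ell_\tau-\ell_\tau\rangle\le4n\theta+\Lambda,\qquad \sum_{\tau\le n}N_\tau\le2n\theta+\Lambda.\tag{7}
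$$

### C.2 Mirror Descent with Restarts

Let $\mathsf h^2(p,q)=\sum_\pi(\sqrt{p(\pi)}-\sqrt{q(\pi)})^2$. For player $i$, define

$$
a_\tau=\langle p_\tau,(\ell_\tau-\ell_{\tau-1})^2\rangle,\qquad Q_i=\sum_{\tau\le n}a_\tau,\qquad P_i=\sum_{\tau=2}^n\mathsf h^2(p_\tau,p_{\tau-1}).
$$

**Lemma C.2.** For every $\pi$,

$$
\sum_{\tau\le n}\big(\langle p_\tau,\ell_\tau\rangle-\ell_\tau(\pi)\big)\le\frac{\Lambda}{\lambda_0}+\lambda_0Q_i,\qquad P_i\le10D\Lambda+4\lambda_0^2Q_i.
$$

*Proof.* Consider one phase, with step size $\lambda$ and regret $G$. Write $\bar p_{\tau+1}\propto\bar p_\tau e^{-\lambda\ell_\tau}$, also for its last epoch. Then

$$
\mathrm{KL}(p_\tau\|\bar p_{\tau+1})-\mathrm{KL}(p_\tau\|\bar p_\tau)=\lambda\langle p_\tau,\ell_\tau\rangle+\log\langle\bar p_\tau,e^{-\lambda\ell_\tau}\rangle.
$$

Over the phase, the logarithms sum to at least $-\lambda\min_\pi\sum\ell_\tau(\pi)-\log|\Pi|$. Also $\bar p_{\tau+1}\propto p_\tau e^{-\lambda(\ell_\tau-\ell_{\tau-1})}$, so $e^x\le1+x+x^2$ for $x\le1$ gives $\mathrm{KL}(p_\tau\|\bar p_{\tau+1})\le\lambda^2a_\tau$. Therefore

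$$
\lambda G+\sum\mathrm{KL}(p_\tau\|\bar p_\tau)\le\Lambda+\lambda^2\sum a_\tau.\tag{8}
$$

The last phase has regret at most $\Lambda/\lambda+\lambda_0Q_i$. If there is a preceding phase, its step size is $2\lambda$ and its regret is at most $-\Lambda/\lambda$. All earlier phases have negative regret. This proves the first claim.

The value $G$ changes by at most $1$ per epoch, so $\lambda G\ge-3\Lambda$ at all times. For the same reason, the $k$-th completed phase has at least $2^k$ epochs. There are thus at most $D$ phases. By (8), each phase satisfies $\sum\mathrm{KL}(p_\tau\|\bar p_\tau)\le4\Lambda+\lambda_0^2\sum a_\tau$.

Within a phase, Lemma D.3 gives

$$
\mathsf h^2(p_\tau,p_{\tau-1})\le2\,\mathrm{KL}(p_\tau\|\bar p_\tau)+2\,\mathrm{KL}(p_{\tau-1}\|\bar p_\tau).
$$

A restart contributes at most $2$. Summing proves the second claim. ∎

We now couple the players. For $\tau\ge2$, split $\ell_\tau-\ell_{\tau-1}$ into the two estimation errors and $\bar\ell_\tau-\bar\ell_{\tau-1}$. The last difference is bounded by the total variation distance between the opponents' product distributions. Lemma D.3 gives

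$$
a_\tau\le3N_\tau+6N_{\tau-1}+6\sum_{i'=1}^m\mathsf h^2(p^{i'}_\tau,p^{i'}_{\tau-1}).
$$

Put $Q=\max_iQ_i$. Using $a_1\le1$, (7) and Lemma C.2,

$$
Q\le1+9(2n\theta+\Lambda)+60mD\Lambda+24m\lambda_0^2Q.
$$

Since $24m\lambda_0^2=1/2$, we have $Q\lesssim n\theta+mD\Lambda$. Lemma C.2 and (7) then yield, for every player and every $\pi$,

$$
\sum_{\tau\le n}\big(\langle p_\tau,V_\tau\rangle-V_\tau(\pi)\big)\lesssim H\big(\sqrt m\,D\Lambda+n\theta\big).\tag{9}
$$

### C.3 Regret of the Played Policies

Fix a player and a comparator $\pi$. Let $\Delta_\tau$ be the regret against $\pi$ in epoch $\tau$. Divide the epoch into pieces, each a plain episode or a round.

By Lemma 6.1(a), given all earlier pieces, the expected regret of a piece is its length times $\langle p_\tau,V_\tau\rangle-V_\tau(\pi)$. The lengths sum to $7mbL$, so

$$
\mathbb E_\tau\Delta_\tau=7mbL\big(\langle p_\tau,V_\tau\rangle-V_\tau(\pi)\big).
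$$

The centered regrets of the pieces are martingale differences. Hence

$$
\mathrm{Var}_\tau(\Delta_\tau)\le H^2\Big(7mbL+\sum_{j\le2J_0}b4^{-j}(2^{j+1}mL)^2\Big)\le11Db(mHL)^2.
$$

Also $\Delta_\tau-\mathbb E_\tau\Delta_\tau\le14mHbL$. By Lemma D.2, except with probability $e^{-\Lambda}$,

$$
\sum_{\tau\le n}(\Delta_\tau-\mathbb E_\tau\Delta_\tau)\le14mHbL\Lambda+HDT/b.
$$

The unfinished epoch costs at most $7mHbL$. Together with (9), the external regret is

$$
\lesssim HDm^{3/2}L\Lambda\,b+HD^3T/b.
$$

The choice of $b$ gives the stated bound. The total failure probability is at most $m(2|\Pi|+2)e^{-\Lambda}\le\zeta$. ∎

## Appendix D: Useful Lemmas

**Lemma D.1.** If $X$ is binomial with mean $\mu$, then each of the events $X>2\mu+\iota$ and $X<\mu/2-\iota$ has probability at most $e^{-\iota}$.

*Proof.* We have $\mathbb Ee^X\le e^{2\mu}$ and $\mathbb Ee^{-X}\le e^{-\mu/2}$. Apply Markov's inequality. ∎

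**Lemma D.2.** Let $\xi_r$ be adapted and $c_r$ predictable, with $\mathbb E[e^{\xi_r}\mid\text{past}]\le e^{c_r}$. With probability at least $1-e^{-\Lambda}$, we have $\sum_{r\le n}(\xi_r-c_r)\le\Lambda$ for all $n$.

In particular, if $\xi_r\le M$ are martingale differences with conditional variance at most $s^2$, then $\sum_{r\le n}\xi_r\le M\Lambda+ns^2/M$ for all $n$, with the same probability.

*Proof.* The first claim is Ville's inequality for the supermartingale $\exp\sum_r(\xi_r-c_r)$. For the second, apply it to $\xi_r/M$ and use $e^x\le1+x+x^2$ for $x\le1$. ∎

**Lemma D.3.** The function $\mathsf h$ is a metric, and $\mathrm{TV}^2\le\mathsf h^2\le\min\{\mathrm{KL},2\}$. The square $\mathsf h^2$ is subadditive over product distributions. For $0\le f\le1$,

$$
\langle p,f\rangle\le2\langle q,f\rangle+2\,\mathsf h^2(p,q).
$$

*Proof.* The first statements are standard properties of the Hellinger distance. The last follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. ∎
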